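\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Randomized Consensus with Constant Gains\\ and a Disconnected Attractive Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-way gossip over a connected bidirectional graph with attractive and repulsive links. The gains are constant and the links are selected in an i.i.d.\ manner. Known convergence results for this algorithm require a connected attractive graph. We show that this requirement is far from necessary when the attractive gain equals one. If some cycle has exactly one repulsive link, consensus is reached almost surely for an open dense set of common repulsive gains in $(0,1]$. If each repulsive link has its own gain, we obtain a complete dichotomy. On three explicit families of graphs, all positive gains lead to divergence from almost every initial value. On every other graph, consensus is reached almost surely for an open dense set of repulsive gains, with no bound on their size. Yet whenever the attractive graph is disconnected, most large gains in the sense of Lebesgue measure lead to divergence. For such graphs outside the three families, the divergence region is therefore nowhere dense and has positive measure.
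\end{abstract}

\section{Introduction}

Consensus algorithms describe how local exchanges produce global agreement. They are used in the study of opinion formation \cite{degroot}, distributed computation \cite{tsi,boyd} and the coordination of mobile agents \cite{jad}. In the standard setting a node moves toward the neighbors it meets. For i.i.d.\ meetings the outcome is decided by the graph: under mild conditions, consensus is reached almost surely exactly when there is a spanning tree \cite{tahbaz}.

Hostile relations, faults and attacks call for links of a second kind. The resulting signed graphs are classified by structural balance \cite{harary} and weak balance \cite{davis}. Structural balance governs the model of Altafini \cite{alta}, in which a node is attracted to the negative of an opponent's state.

In \cite{source}, Shi, Proutiere, Johansson and Johansson studied a gossip algorithm in which a node instead moves away from an opponent. They proved that, with attractive gain one, consensus is reached almost surely in finite time if the attractive graph has a spanning tree \cite[Prop.~10]{source}. The consensus theorems for the related random models in \cite{beliefs,flipping,review} also assume that the attractive links connect the network. There is a good reason for this. Otherwise a symmetric signed Laplacian has an unstable eigenvalue, however weak the repulsion \cite{bronski,review}, and the expected state diverges. Deterministic dynamics with nonsymmetric or switching Laplacians have been treated through eventual positivity \cite{fontan}.

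In this paper, we ask which signed graphs allow the time-invariant random algorithm to reach consensus almost surely, and for which gains. Neither the gains nor the order of the updates can be scheduled. The graph is connected and bidirectional throughout. Our contributions are as follows.

\begin{itemize}
\item Let the attractive gain be one and let all repulsive links share a gain $\beta$, as in \cite{source}. On every graph that is not weakly balanced, consensus is reached for an open dense set of $\beta\in(0,1]$. If in addition the attractive graph has two components, this set is dense in $(0,\infty)$.

\item With one constant gain per repulsive link, we determine all graphs on which consensus is possible. The exceptions have a disconnected attractive graph and are structurally balanced, or are rings, or have no attractive link other than possibly one bridge. On all other graphs, with attractive gain one, consensus is reached for an open dense set of repulsive gains. For instance, one attractive link suffices on a complete graph with $n\geq4$ nodes.

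\item With attractive gain one and a disconnected attractive graph, the proportion of repulsive gains below $T$ that lead to divergence tends to one as $T\to\infty$. In the model of \cite{source}, four nodes already give a nowhere dense divergence region of positive measure.
\end{itemize}

These results are qualitative. The open sets may be very thin, and the time to consensus may be very long.

The closest phenomenon we know of concerns random products of $2\times2$ matrices, some of them singular. There, a Lyapunov exponent equal to $-\infty$ can occur densely although the exponent is finite almost everywhere \cite{duarte}. Here the dimension is arbitrary, only the gains may be perturbed, and the rank has to be lowered many times. The three exceptional families correspond to known sign patterns with nonnegative compound matrices \cite{weiss}. We also draw on the use of exterior powers in bilinear control \cite{castelani}, on parity arguments for sliding puzzles \cite{wilson}, and on the idea of averaging a Lyapunov exponent over a parameter \cite{herman}.

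Section II describes the model. Section III treats a common repulsive gain, and Section IV treats link gains. Section V studies the shape of the divergence region, and Section VI concludes. The main technical lemma is proved in the appendix.

\section{Problem Definition}

We write $e_i$ for the $i$th unit vector, $\one$ for the all-one vector, $\one_B$ for the indicator vector of a set $B$, and $\Lambda^\rho$ for the $\rho$th exterior power.

\subsection{Node Pair Selection}

Let $\G_0$ be a connected simple undirected graph on $\V=\{1,\dots,n\}$, $n\geq3$. Let $P=[p_{ij}]$ be any stochastic matrix such that $p_{ij}>0$ exactly when $\{i,j\}$ is a link of $\G_0$.

\begin{defn}[Node Pair Selection]
At each time $k\geq0$, independently of the past, the ordered pair $(i,j)$ is drawn with probability $p_{ij}/n$. We then say that $i$ updates from $j$.
\end{defn}

\subsection{Attractive and Repulsive Graphs}

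The links are divided into an attractive graph $\G_{\rm att}$ and a repulsive graph $\G_{\rm rep}$, both with node set $\V$. We denote the resulting signed graph by $\G$. When $i$ updates from $j$ over the link $e=\{i,j\}$, only $x_i$ changes:
\begin{align}
x_i(k+1)&=(1-\alpha)x_i(k)+\alpha x_j(k) &&\text{if $e$ is attractive},\\
x_i(k+1)&=(1+\beta_e)x_i(k)-\beta_e x_j(k) &&\text{if $e$ is repulsive}.
\end{align}
The gains $\alpha\in(0,1]$ and $\beta_e>0$ are constant, and we put $\lambda_e=1+\beta_e$. With a {\it common gain} $\beta_e\equiv\beta$, this is the time-invariant algorithm of \cite{source}. With {\it link gains}, as in \cite[Sec.~2.5.1]{review}, $\beta$ denotes the vector $(\beta_e)$. When $\alpha=1$, an attractive update is called a {\it copy}.

The components $B_1,\dots,B_r$ of $\G_{\rm att}$ are called {\it clusters}. The graph $\G$ is {\it structurally balanced} if $\V$ splits into two camps so that the repulsive links are exactly those between the camps. It is {\it weakly balanced} if no repulsive link lies inside a cluster, that is, if no cycle has exactly one repulsive link.

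\subsection{Problem of Interest}

Write $x(k)=M_kx(0)$ and $\osc(x)=\max_{i,j}|x_i-x_j|$. For a matrix with $M\one=\one$, let
$$
\|M\|=\tfrac12\max_{i,j}\sum_l|M_{il}-M_{jl}|.
$$
This is the operator seminorm induced by $\osc$, so it is submultiplicative. By the subadditive ergodic theorem \cite{kingman}, almost surely
\begin{equation}\label{gamma}
\gamma\doteq\lim_{k\to\infty}\frac1k\log\|M_k\|=\lim_{k\to\infty}\frac1k\mathbf{E}\log\|M_k\|=\inf_k\frac1k\mathbf{E}\log\|M_k\|\in[-\infty,\infty).
\end{equation}

\begin{defn}
The gains $(\alpha,\beta)$ are convergent if $\gamma<0$ and divergent if $\gamma>0$.
\end{defn}

\begin{lem}\label{lem1}
(i) For convergent gains and every $x(0)$, almost surely $\osc(x(k))\to0$ exponentially fast.

(ii) For divergent gains and Lebesgue almost every $x(0)$, almost surely $\osc(x(k))\to\infty$ exponentially fast.

(iii) The set of convergent gains $(\alpha,\beta)$ is relatively open.
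\end{lem}
{\it Proof.} Part (i) is immediate. For (ii), fix a sample path satisfying (\ref{gamma}). Within any ball, the set of $x$ with $\osc(M_kx)\leq\|M_k\|/k^2$ lies in a slab of width $O(k^{-2})$. The Borel--Cantelli lemma and Fubini's theorem give the claim. For (iii), each $\mathbf{E}\log\|M_k\|$ is a continuous function of the gains with values in $[-\infty,\infty)$, so $\gamma$ is upper semicontinuous. \hfill$\square$

Our aim is to describe the convergent and the divergent gains in terms of $\G$.

\section{Almost Sure Convergence with a Common Gain}

\subsection{General Conditions}

In this section $\alpha=1$. A {\it word} is a finite sequence of updates. We identify it with the product of its update matrices, whose entries are integer polynomials in the repulsive gains.

\begin{lem}\label{lem2}
Suppose some word has rank one at $\beta$. Then, for every $P$, consensus is reached almost surely in finite time from all initial values, and $\gamma=-\infty$.
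\end{lem}
{\it Proof.} A rank-one matrix that fixes $\one$ has equal rows. Every word occurs almost surely in the sequence of updates. \hfill$\square$

To construct words we use contractions. Partition $\V$ into blocks, each connected by attractive links. The {\it contraction} $H$ has the blocks as nodes and keeps the links between different blocks, with their types and gains. It may have parallel links. Let $J$ map a state of $H$ to the corresponding block-constant state of $\G$, and let $Q$ read the state of one representative in each block. Then $QJ=I$, and $JQ$ is a word, obtained by copying along a tree in each block.

A matrix $\bar W$ is an {\it operation on $H$} if there is a word $W$ with $WJ=J\bar W$ for all gains. Every update of $H$ is an operation: one node performs the update, and the rest of its block copies the result. When the blocks are the clusters, we write $\bar\G$ for $H$ and $C$ for $JQ$. The word $C$ has rank $r$, so for $r=1$ Lemma \ref{lem2} recovers \cite[Prop.~10]{source} in our setting.

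\subsection{A Dense Set of Gains}

Define
$$
\mathcal{B}=\big\{\beta\in(0,1]:\ \beta^a(1+\beta)^b=1\text{ for some integers }a\geq1,\ b\geq0\big\}.
$$
This is the preimage of the rationals under the strictly decreasing continuous function $-\log\beta/\log(1+\beta)$. It is therefore dense in $(0,1]$.

\begin{thm}\label{thm1}
Suppose $\G$ is not weakly balanced, $\alpha=1$, and the repulsive links have a common gain $\beta$.

(i) For every $\beta\in\mathcal{B}$, consensus is reached almost surely in finite time. The convergent gains in $(0,1]$ form an open dense subset of $(0,1]$.

(ii) If $r=2$, the convergent gains form an open dense subset of $(0,\infty)$.
\end{thm}
{\it Proof.} By Lemmas \ref{lem1} and \ref{lem2}, it suffices to find words of rank one. Take a repulsive link $\{u,v\}$ inside a cluster, and an attractive path from $u$ to $v$. Contract the interior of this path to a node $w$. We obtain a triangle with attractive links $\{u,w\}$, $\{w,v\}$ and a repulsive link $\{u,v\}$.

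(i) Fix $\beta\in\mathcal{B}$ and let $\mathcal{R}=\mathbb{Z}[\beta,\beta^{-1}]$.

{\it Step 1: translating the triangle.} Put $g=x_v-x_u$, and let $(t,\mu)$ denote the map $(x_u,g)\mapsto(x_u+tg,\mu g)$. Repelling $v$ from $u$ gives $(0,\lambda)$, and repelling $u$ from $v$ gives $(-\beta,\lambda)$. The sequence
\begin{equation}\label{shift}
w\text{ copies }v,\qquad v\text{ is repelled from }u,\qquad u\text{ copies }w
\end{equation}
gives $(1,\beta)$. Exchanging $u$ and $v$ in (\ref{shift}) gives $(-\beta,\beta)$. These four maps generate a subsemigroup $\mathcal{A}$ of the affine group.

Let $\mathcal{T}=\{t:(t,1)\in\mathcal{A}\}$. This set is nonempty and closed under addition. Exchanging $u$ and $v$ in a word turns $(t,1)$ into $(-t,1)$, so $\mathcal{T}$ is a group. We claim that $\mathcal{T}\supseteq\mathcal{R}$.

If $\beta=1$, then $1\in\mathcal{T}$ and the claim holds. Otherwise $a,b\geq1$, and the multipliers $\mu$ that occur in $\mathcal{A}$ form a group. Any element of $\mathcal{A}$ can then be completed to a translation, and the translation can be undone. Hence $\mathcal{A}$ is a group. Composing $(-\beta,\lambda)$ with the inverse of $(0,\lambda)$ shows that $-\beta\in\mathcal{T}$. Conjugation by $(1,\beta)$ shows that $\mathcal{T}$ is invariant under multiplication by $\beta^{\pm1}$. The claim follows.

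{\it Step 2: steering other nodes.} Let $U$ be a connected set of nodes that contains the triangle. Suppose its states lie in $\mathcal{R}$ and $g$ is a unit of $\mathcal{R}$. Take a spanning forest of $U$ with roots $u,v,w$. We show that any node of $U$ can be given any value $t\in\mathcal{R}$, changing only that node, its ancestors and the triangle, and preserving $g$.

For $u$ and $v$ this is Step 1, and $w$ can copy $u$. For any other node $i$ we use induction on the depth. If the link to its parent is attractive, first set the parent to $t$. If it is repulsive, first set the parent to $(\lambda x_i-t)/\beta$. Then let $i$ update from the parent.

Now set the nodes outside the triangle to $1$ in order of decreasing depth. Finally set $x_u=1$, and let $w$ and then $v$ copy this value. All of $U$ is then at $1$.

{\it Step 3: adding a node.} Suppose $U$ is at $0$ and a neighbor $y\notin U$ is at $1$. Take a shortest path in $U\cup\{y\}$ from $y$ to the triangle, and let its nodes update in turn, each from its predecessor. Each new state is a power of $-\beta$. If the path ends at $w$, let $u$ copy $w$. Now $g$ is a unit, and Step 2 brings $U$ to $1$ without changing $y$.

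Updates commute with affine changes of the state. So the same word gives all of $U$ the value $x_y$ whenever the nodes of $U$ agree at the start. We merge the triangle by copies and then add the other nodes one at a time. This yields a word of rank one.

(ii) Enlarge the blocks $u,v,w$ so that they partition their cluster, and contract the other cluster to a node $z$. By symmetry, assume $z$ is adjacent to $u$ or to $w$. After applying $C$, it suffices to steer $x_u=x_v=x_w=0$, $x_z=1$ to consensus.

Repel the neighbor of $z$ just chosen once from $z$. If it is $w$, let $u$ copy it. Then repel $z$ from this neighbor $c-1$ times. We now have
$$
x_u=-\beta,\qquad x_v=0,\qquad x_z=\lambda^c-\beta .
$$
Perform (\ref{shift}) $N$ times, each time with $j$ repulsions in the middle step. Each round multiplies $g$ by $\mu=\lambda^j-1$ and advances $x_v$ by the new value of $g$. Finally let $w$ and then $u$ copy the value of $v$. The result is a consensus if
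\begin{equation}\label{res}
\lambda^c=\beta(1+\mu+\dots+\mu^N).
\end{equation}
Given $0<\beta'<\beta''$, fix $j$ so that $\mu>1$ at $\beta'$. The function $\log\mu/\log\lambda=j+\log(1-\lambda^{-j})/\log\lambda$ is strictly increasing in $\beta$. Let $c,N\to\infty$ with $c/N$ fixed strictly between its values at $\beta'$ and $\beta''$. Eventually the left side of (\ref{res}) is the larger at $\beta'$ and the smaller at $\beta''$. So (\ref{res}) has a root in $(\beta',\beta'')$. \hfill$\square$

\subsection{Example: Four Nodes}

Take attractive links $\{u,w\},\{w,v\}$ and repulsive links $\{u,v\},\{u,z\}$, with $\alpha=\beta=1$. Node $z$ has no attractive link. Two repulsions and two copies change $(x_u,x_w,x_v,x_z)$ as follows:
$$
(0,0,0,1)\to(-1,0,0,1)\to(-1,0,1,1)\to(-1,1,1,1)\to(1,1,1,1).
$$
Consensus is thus reached almost surely in finite time.

This behavior is invisible in the mean. For any graph with $r\geq2$ and symmetric $P$, the matrix $\mathbf{E}M_1$ is symmetric and $\one_{B_1}^T(\mathbf{E}M_1-I)\one_{B_1}>0$. It has an eigenvalue above one, so the expected state diverges from almost every initial value, for all gains.

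\section{Convergence vs.\ Divergence with Link Gains}

\subsection{The Dichotomy}

\begin{defn}
The signed graph $\G$ is obstructed if $r\geq2$ and at least one of the following holds:
\begin{itemize}
\item[(a)] $\G$ is structurally balanced;
\item[(b)] $\G_0$ is a ring;
\item[(c)] there is no attractive link, or there is exactly one and it is a bridge of $\G_0$.
\end{itemize}
\end{defn}

\begin{thm}\label{thm2}
Let each of the $m$ repulsive links have its own gain.

(i) Suppose $\G$ is not obstructed and $\alpha=1$. For a dense set of $\beta\in(0,\infty)^m$, which does not depend on $P$, consensus is reached almost surely in finite time. The convergent gains form an open dense subset of $(0,\infty)^m$.

(ii) Suppose $\G$ is obstructed. Then all gains $\alpha\in(0,1]$, $\beta\in(0,\infty)^m$ are divergent.
\end{thm}

By Lemma \ref{lem1}(iii), each convergent $\beta$ in (i) remains convergent for $\alpha<1$ sufficiently close to one. Hence every unobstructed graph also admits consensus with invertible updates.

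\subsection{Convergence}

We lower the rank of a word one unit at a time. Each step imposes a single equation on the gains, and the graph has enough gains for all $r-1$ steps.

The case $r=1$ is settled by the word $C$, so let $\G$ be unobstructed with $r\geq2$. We arrange that $m\geq r$.
\begin{itemize}
\item If $\G$ is weakly balanced, then $\bar\G$ contains an odd cycle, because $\G$ is not structurally balanced. So $m\geq r\geq3$.
\item If $\G$ is not weakly balanced, keep one repulsive link inside a cluster and $r-1$ repulsive links that join the clusters into a tree. Delete the other repulsive links; our words will not use them, so their gains are arbitrary. Then $m=r$.
\end{itemize}
After this preparation the following lemma holds. Its proof is in the appendix.

\begin{lem}\label{key}
Let $2\leq\rho\leq r$ and let $E=CEC$ be a word. Let $S_0$ be a set of gain vectors, homeomorphic to an open cube of dimension at least two, on which $E$ has rank $\rho$. If $\rho=r$, assume that $E=C$ and that $S_0$ is open. Then there is a word $W$ such that
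$$
\varphi_W(\beta)=\tr\Lambda^\rho(WE)
$$
takes both positive and negative values on $S_0$.
\end{lem}

We also use two standard facts. Every semialgebraic set is a finite union of sets semialgebraically homeomorphic to open cubes, and its dimension is the largest dimension of these cubes \cite[Ch.~2]{bcr}. An open $d$-cube cannot be disconnected by removing a set of dimension at most $d-2$ \cite[Ch.~IV]{hw}.

\medskip
\noindent{\it Proof of Theorem \ref{thm2}(i).} Let $U$ be an open box of gain vectors. We show, for $\rho=r,r-1,\dots,1$, that there are a word $E=CEC$ and a nonempty semialgebraic set $S\subseteq U$ such that
$$
\dim S\geq m-r+\rho,\qquad \operatorname{rank}E\leq\rho\ \text{ on }S.
$$
For $\rho=r$ take $E=C$ and $S=U$.

Suppose the claim holds for some $\rho\geq2$, and let $d=\dim S\geq2$. If the part of $S$ where $\operatorname{rank}E<\rho$ has dimension $d$, we pass to that part. Otherwise $S$ contains a semialgebraic $d$-cube $S_0$ on which the rank equals $\rho$. Take $W$ from Lemma \ref{key}. The zero set of the polynomial $\varphi_W$ disconnects $S_0$, so its intersection with $S_0$ has dimension at least $d-1$. Since $\Lambda^\rho E$ has rank one on $S_0$,
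$$
\Lambda^\rho(EWE)=\varphi_W\,\Lambda^\rho E .
$$
On this intersection the word $EWE$ therefore has rank at most $\rho-1$. This completes the induction.

For $\rho=1$ we obtain a point of $U$ at which some word has rank one. Lemmas \ref{lem1} and \ref{lem2} finish the proof. \hfill$\square$

\subsection{Divergence}

\noindent{\it Proof of Theorem \ref{thm2}(ii).} For an integer $\kappa\leq r$ chosen below, let $X=M_k[\one_{B_1}\ \cdots\ \one_{B_\kappa}]$. For a set $F$ of $\kappa$ nodes, let $X_F$ be the submatrix with rows in $F$, and put $D_F=\varepsilon_F\det X_F$ for some signs $\varepsilon_F$.

Consider a link $\{i,j\}$ with $i\in F$, $j\notin F$. Let $F'$ arise from $F$ by replacing $i$ with $j$, and let $\pi$ be the sign of the permutation that sorts the resulting list. We require that $\pi\varepsilon_F\varepsilon_{F'}$ be $+1$ for attractive links and $-1$ for repulsive links. The following choices achieve this.
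\begin{itemize}
\item[(a)] Take $\kappa=1$, with $\varepsilon_{\{i\}}=1$ on the camp of $B_1$ and $-1$ on the other camp.
\item[(b)] Number the nodes around the ring so that $B_1,\dots,B_r$ are consecutive intervals. Take $\kappa=r-1$ and $\varepsilon_F=\prod_{i\in F}(-1)^{c(i)}$, where $i\in B_{c(i)}$. For a link $\{i,i+1\}$ we have $\pi=1$. For the repulsive link $\{n,1\}$ we have $\pi=(-1)^r$ and $\varepsilon_F\varepsilon_{F'}=(-1)^{r-1}$.
\item[(c)] Take $\kappa=r$. If $r=n$ there is nothing to check. If $r=n-1$, let $s_l=\pm1$ indicate the side of the bridge on which $l$ lies, and put $\varepsilon_{\V\setminus\{l\}}=(-1)^ls_l$. Then $\pi=(-1)^{i+j+1}$ and $\pi\varepsilon_F\varepsilon_{F'}=-s_is_j$.
\end{itemize}

Let $i$ update from $j$, and put $t=\alpha$ or $t=-\beta_e$ according to the link. By multilinearity, $D_F$ is unchanged if $i\notin F$, is multiplied by $1-t$ if $i,j\in F$, and otherwise becomes
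\begin{equation}\label{minor}
(1-t)D_F+|t|D_{F'}.
\end{equation}

Call $F$ a transversal if it has one node in each of $B_1,\dots,B_\kappa$. At time zero, $D_F=\pm1$ on transversals and $D_F=0$ elsewhere. Transversals that differ along an attractive link have the same value. After a common change of sign, all transversals therefore start at $1$, and all $D_F$ stay nonnegative.

Let $D_\ast$ be the minimum of $D_F$ over transversals. It never decreases, since an attractive update averages two transversal values and a repulsive update decreases no value. Suppose a node $i\in B_1$ makes a repulsive update over a link $e$, and the other nodes of $B_1$ then update in turn along an attractive tree rooted at $i$. By (\ref{minor}), this word multiplies $D_\ast$ by at least $1+\alpha^n\beta_e$. It occurs with positive frequency, so $D_\ast$ grows exponentially almost surely.

It remains to compare $D_\ast$ with $\|M_k\|$, which bounds all differences between entries in a column of $X$. In case (a), $X_i-X_j\geq D_\ast$ for $i\in B_1$ and $j$ in the other camp. In case (b), let $L$ contain one node of every cluster. Expansion along the last column gives
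$$
\big|\det[X_L\ \one]\big|=\sum_{i\in L}D_{L\setminus\{i\}}\geq D_\ast.
$$
In case (c), the rows of $X$ sum to one, so one column of $X_F$ can be replaced by $\one$ without changing the determinant. In both (b) and (c), subtracting one row from the others gives $D_\ast\leq(r-1)!\,\|M_k\|^{r-1}$. Hence $\gamma>0$ in all cases. \hfill$\square$

\section{Phase Transition}

The convergent gains found above are typical in the topological sense. For strong repulsion they are rare in measure.

\begin{thm}\label{thm3}
Suppose $r\geq2$ and $\alpha=1$. Let $m=1$ for a common gain, and let $m$ be the number of repulsive links for link gains. There is a constant $K$, depending on $\G$ and $P$, such that for all $T>1$,
$$
T^{-m}\,{\rm Leb}\big\{\beta\in(0,T]^m:\ \beta\text{ is divergent}\big\}\geq1-\frac{K}{\log T}.
$$
\end{thm}
{\it Proof.} Let $d_k\leq k$ be the largest total degree of the integer polynomials $(M_k)_{il}-(M_k)_{jl}$.

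We first show that $\mathbf{E}d_k$ grows linearly. Write $C=JQ$, and let $V$ be a word that performs one repulsive update of $\bar\G$, over a link $e$. Then $\det(QVJ)=1+\beta_e$. For every word $W$, the polynomial $\det(QWJ)$ is nonzero, since it equals one at $\beta=0$. Suppose the first $k$ updates contain $s$ disjoint occurrences of $CVC$. Factoring at each $C=JQ$ shows that $(1+\beta_e)^s$ divides $\det(QM_kJ)$. Since $QM_kJ$ fixes $\one$, this determinant is a form of degree $r-1$ in the differences $(M_k)_{il}-(M_k)_{jl}$. Hence $d_k\geq s/(r-1)$, and
$$
\delta\doteq\liminf_{k\to\infty}\mathbf{E}d_k/k>0 .
$$

In each row of $M_k$, the absolute values of all coefficients sum to at most $3^k$. Thus
\begin{equation}\label{upper}
\log\|M_k\|\leq d_k\log T+k\log3\qquad\text{on }(0,T]^m.
\end{equation}

For a lower bound, note that $\int_0^1\log|t-z|\,dt\geq\log(1+|z|)-3$ for every complex $z$. Indeed, the integral is always at least $-1-\log2$, and $|t-z|\geq(1+|z|)/3$ when $|z|\geq2$. Let $f$ be a polynomial of degree at most $k$ in each of $m$ variables, and let $c$ be any of its coefficients. Factoring in one variable at a time gives
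$$
\int_{[0,1]^m}\log|f|\geq\log|c|-3mk .
$$
Apply this to a difference of degree $d_k$, after rescaling $\beta$ by $T$. It then has a coefficient of modulus at least $T^{d_k}$, so
\begin{equation}\label{lower}
T^{-m}\int_{(0,T]^m}\log\|M_k\|\,d\beta\geq d_k\log T-3mk-\log2 .
\end{equation}

Take expectations in (\ref{upper}) and (\ref{lower}), divide by $k$, and pass to a subsequence along which $\mathbf{E}d_k/k\to\delta$. By Fatou's lemma, the nonnegative function $\delta\log T+\log3-\gamma$ has mean at most $3m+\log3$ over $(0,T]^m$. Markov's inequality gives the result with $K=(3m+\log3)/\delta$. \hfill$\square$

\medskip
In the setting of Theorem \ref{thm1}(ii), and in that of Theorem \ref{thm2}(i) with $r\geq2$, the divergent gains therefore form a nowhere dense set of infinite measure. In the four-node example, most large values of $\beta$ are divergent, and yet an interval of convergent values lies between any two of them. No finite list of thresholds describes this transition.

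\section{Conclusions}

A disconnected attractive graph need not prevent almost sure consensus in time-invariant random gossip. For bidirectional graphs with link gains, we identified all graphs on which consensus is possible and showed that, with attractive gain one, it then holds on an open dense set. With a common gain $\beta\leq1$, the same conclusion holds on every graph that is not weakly balanced. We do not know whether some common gain works on every unobstructed graph. Directed graphs with constant gains and useful bounds on the consensus time are also left for future work.

\section*{Appendix: Proof of Lemma \ref{key}}

We run the same words at two gain vectors. Long words amplify a small difference between the two vectors until it becomes a difference of sign.

\subsection*{A. Exterior Representation}

We work on a contraction $H$, with $\bar n>\rho$ nodes, of $\G$ or of a connected spanning subgraph with the same clusters. It is specified in Parts C and D. Choose the block representatives to include those used by $C$. Then $E=J\bar EQ$, where $\bar E=QEJ$ has rank $\rho$ on $S_0$ and fixes $\one$. If $WJ=J\bar W$, then $\varphi_W=\tr\Lambda^\rho(\bar W\bar E)$. It therefore suffices to consider operations on $H$.

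Put $h=\bar n-\rho$, $\Theta=\Lambda^h(\one^\perp)$ and $[ij]=e_i-e_j$. For an $\bar n\times\bar n$ matrix $M$, let $\widehat M$ be $\Lambda^\rho M$ transported to $\Lambda^h\mathbb{R}^{\bar n}$ by the Hodge star. The map $M\mapsto\widehat M$ is multiplicative, and $\widehat M$ preserves $\Theta$ when $M\one=\one$. For invertible $M$, Jacobi's identity gives $\widehat M=\det(M)\Lambda^h(M^{-T})$. Let $\iota_i$ denote the interior product with $e_i$. It follows, by continuity in the singular case, that
\begin{equation}\label{hat}
M=I+e_i\zeta^T\quad\Longrightarrow\quad\widehat M=(1+\zeta_i)I-\zeta\wedge\iota_i .
\end{equation}

Define $A_{ij}=[ij]\wedge\iota_i$ and $R_{ij}=I-A_{ij}$. By (\ref{hat}), a copy by $i$ from $j$ acts as $A_{ij}$. Likewise, $N$ repulsions of $i$ from $j$ over a link $e$ act as $I+(\lambda_e^N-1)R_{ij}$. On a wedge product of differences these operators obey two rules:
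\begin{itemize}
\item $R_{ij}$ substitutes $j$ for $i$ in every factor;
\item if $i$ occurs in exactly one factor $[il]$, then $A_{ij}$ replaces that factor by $[ij]$.
\end{itemize}

We have $\widehat{\bar E}=\theta\otimes\eta$, where $\theta\in\Theta$ is the wedge of a basis of $(\operatorname{range}\bar E)^\perp$ and $\eta$ is a linear functional. The functional is nonzero on $\Theta$, because $\bar E$ is injective on some $\rho$-dimensional subspace containing $\one$. Thus $\varphi_W=\eta(\widehat{\bar W}\theta)$.

\begin{lem}\label{irr}
Take a connected spanning subgraph of $H$. Assign the operators $A_{ij},A_{ji}$ to each of its attractive links and $R_{ij},R_{ji}$ to each of its repulsive links. For every nonzero $\psi\in\Theta$ and every nonzero functional $\xi$ on $\Theta$, some product $\Pi$ of these operators, possibly empty, has $\xi(\Pi\psi)\neq0$.
\end{lem}
{\it Proof.} The span of the vectors $\Pi\psi$ is invariant under $A_{ij}$ for every link of the subgraph. The operator $A_{ij}$ is the derivation induced by the map $a_{ij}=[ij]e_i^T$ of $\one^\perp$. For distinct $i,j,l$ we have $a_{ij}a_{jl}-a_{jl}a_{ij}=a_{il}-a_{ij}$. By connectivity, the generated Lie algebra contains every $a_{il}$, so it is $\mathfrak{gl}(\one^\perp)$. This algebra acts irreducibly on $\Theta$, so the span is all of $\Theta$. \hfill$\square$

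\subsection*{B. Two Gain Vectors}

Suppose, for a contradiction, that no $\varphi_W$ takes both signs on $S_0$. Fix $\beta',\beta''\in S_0$, and mark quantities at these points by primes. Let $\K\subseteq\Theta\times\Theta$ be the closure of the set of pairs $(c'\widehat M'\theta',c''\widehat M''\theta'')$, where $M$ is an operation on $H$ and $c',c''>0$. Then
\begin{equation}\label{coh}
\eta'(\psi')\,\eta''(\psi'')\geq0\qquad\text{for all }(\psi',\psi'')\in\K .
\end{equation}
The set $\K$ is invariant under operations, in particular under copies. It is also invariant under the following limiting moves.

{\it Push $i\to j$.} For a repulsive link $\{i,j\}$, replace each component $\psi$ by $R_{ij}\psi$ if this is nonzero, and leave it unchanged otherwise. This is the limit of $N$ repulsions as $N\to\infty$, with each component normalized separately. A {\it walk} is a sequence of pushes along a path.

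{\it Fork.} Say that two repulsive links $e,f$ are {\it separated} if $\log\lambda_e/\log\lambda_f$ has different values at $\beta'$ and $\beta''$. Let $R_e,R_f$ be substitutions along separated links. Suppose $(\psi,\psi)\in\K$, where $R_e\psi$ and $R_f\psi$ are nonzero but $R_eR_f\psi=0$. With $s_e=\lambda_e^{N_e}-1$ and $s_f=\lambda_f^{N_f}-1$,
$$
(I+s_eR_e)(I+s_fR_f)\psi=\psi+s_eR_e\psi+s_fR_f\psi .
$$
Let $N_e,N_f\to\infty$ with $N_f/N_e$ fixed strictly between the two values of the ratio. Then $s_e/s_f$ tends to infinity at one gain vector and to zero at the other. Hence $\K$ contains the pair $\{R_e\psi,R_f\psi\}$.

Here and below, braces denote a pair up to order and up to a common sign.

\subsection*{C. The Case Where $\rho<r$ or $\G$ Is Not Weakly Balanced}

If $\G$ is weakly balanced, take $H=\bar\G$. Otherwise, split the cluster that contains a repulsive link into two blocks $u,v$, each containing one end of that link, and contract the other clusters. Then $u$ and $v$ are joined by links of both types. In either case $\bar n\geq3$, the repulsive links connect $H$, and every repulsive link appears in $H$.

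The ratios $\log\lambda_e/\log\lambda_f$ cannot all be constant on $S_0$. If they were, one coordinate would be injective on a cube of dimension at least two. Any two repulsive links of $H$ are joined by a chain of repulsive links in which consecutive ones share exactly one node. We can therefore choose $\beta',\beta''$ that separate two links $\{p_0,c_0\}$ and $\{c_0,q_0\}$ with $p_0\neq q_0$.

{\it Step 1: a sign function.} For distinct nodes $i_0,\dots,i_h$, define the {\it simplex}
$$
\langle i_0,\dots,i_h\rangle=[i_1i_0]\wedge\dots\wedge[i_hi_0].
$$
It is alternating in its $\nu=h+1$ nodes, and $2\leq\nu\leq\bar n-1$. A push $i\to j$ replaces $i$ by $j$ if $i$ belongs to the simplex and $j$ does not. Otherwise it changes nothing.

Suppose we are given finitely many nonzero vectors $\psi$ and nonzero functionals $\xi$. Then one operation $M$ makes all the numbers $\xi(\widehat M\psi)$ nonzero, at both gain vectors. To see this, apply Lemma \ref{irr} to the repulsive links and concatenate the resulting products into $R_1\cdots R_L$. Each $\xi\big(\prod_l(I+s_lR_l)\psi\big)$ is a nonzero polynomial in $s_1,\dots,s_L$. Substitute $s_l=\lambda_{e_l}^{N_l}-1$ one variable at a time. Only finitely many values of each $N_l$ must be avoided.

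Composing $\eta'$ and $\eta''$ with such an operation preserves (\ref{coh}). We may thus assume that they vanish on no simplex.

Fix a set of $\nu$ nodes, and substitute along a repulsive spanning forest rooted at these nodes, leaves first. This maps $\Theta$ onto the line spanned by their simplex $\psi_0$. After a preliminary operation as above, both $\theta'$ and $\theta''$ have nonzero images. We may change the signs of $\theta$ and $\eta$ together at either gain vector, so we may assume $(\psi_0,\psi_0)\in\K$.

Pushes carry any set of $\nu$ nodes to any other, so $\K$ contains $\{\psi,\psi\}$ for every simplex $\psi$. By (\ref{coh}), $\eta'(\psi)$ and $\eta''(\psi)$ have a common sign $\sigma(\psi)=\pm1$. Moreover, {\it any two simplices that form a pair in $\K$ have the same value of $\sigma$.}

{\it Step 2: pushes preserve $\sigma$.} Take a simplex that contains $p_0,q_0$ but not $c_0$. The fork $p_0\to c_0$, $q_0\to c_0$ gives a pair of simplices whose node sets differ in one element.

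Label each node $0$, $1$ or $2$ according to how many of the two sets contain it. If the ends of a repulsive link have different labels, a push from the larger label to the smaller one exchanges the labels. Since the repulsive links connect $H$, every arrangement of the labels can be reached. Hence {\it any two $\nu$-sets that differ in one element carry a pair of simplices in $\K$.}

Now let a push change a simplex $\psi$ into a different simplex $\tilde\psi$. Then $\K$ contains $\{\psi,\epsilon\tilde\psi\}$ for some sign $\epsilon$. The same push turns this pair into $\{\tilde\psi,\epsilon\tilde\psi\}$, which forces $\epsilon=1$. Thus $\sigma(\tilde\psi)=\sigma(\psi)$.

{\it Step 3: the contradiction.} Below, $Y$ is a list of $\nu-2$ nodes different from those named, and $\chi_a=\bigwedge_{i\in Y}[ia]$.

First suppose $\G$ is not weakly balanced. Name the blocks so that $u$ has a repulsive neighbor $z\neq v$. The pushes $u\to v$ and $z\to u$ take $\langle z,u,Y\rangle$ to $\langle u,v,Y\rangle$. By Steps 1 and 2, $\K$ contains
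$$
\{\langle z,u,Y\rangle,\ \langle u,v,Y\rangle\}=\{[uz]\wedge\chi_z,\ -[uv]\wedge\chi_v\}.
$$
Apply $A_{uv}$ and push $z\to u$. Since $[uv]\wedge\chi_u=[uv]\wedge\chi_v$, we obtain two opposite simplices, contradicting Step 1.

Now suppose $\G$ is weakly balanced, so that $H=\bar\G$. If $\nu=r-1$, move the single node outside the simplex once around an odd cycle. This permutes an even number of nodes cyclically and so reverses the simplex. If $\nu\leq r-2$ and some node has three distinct neighbors, arrange that exactly two of these four nodes belong to the simplex. Pushes within this star exchange the two, which again reverses the simplex. Both outcomes contradict Step 2.

In the remaining case, $\nu\leq r-2$ and $\bar\G$ is an odd cycle, possibly with parallel links. We use the following lemma, here and in Part D.

\begin{lem}\label{cyc}
Suppose $\G$ is weakly balanced and unobstructed, with $r\geq2$. Then it has a cycle $Z$ that misses some node, has an odd number of repulsive links (at least three), and meets each cluster in a path or not at all.
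\end{lem}
{\it Proof.} An odd cycle of $\bar\G$ lifts to a cycle with the last two properties. Take a shortest cycle with these properties. An attractive chord would shorten it inside a cluster. A repulsive chord would form a shorter such cycle with the side that has an even number of repulsive links. So the cycle has no chord. Since $\G_0$ is not a ring, the cycle misses a node. \hfill$\square$

In the present case $Z$ visits every cluster, so some cluster $u$ contains a node outside $Z$. Extend the part of $Z$ in this cluster to a spanning tree of the cluster, and let $w$ be a leaf outside $Z$. Let $p,u,q,a$ be consecutive clusters; they are distinct because $r\geq\nu+2\geq4$.

Repel the block $u\setminus\{w\}$ from $p$ a total of $N$ times, repel $q$ from this block once, and let the block copy $w$. This is an operation on $\bar\G$ that changes only $x_q$:
$$
x_q\mapsto(1+t)x_q-t\big((1+s)x_u-sx_p\big),
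$$
where $t>0$ is fixed and $s\to\infty$ as $N\to\infty$. By (\ref{hat}) it acts as $I+tR_{qu}+st\,[up]\wedge\iota_q$.

By Steps 1 and 2, $\K$ contains $\{[qa]\wedge\chi_a,\ [ua]\wedge\chi_a\}$. Applying the operation and letting $N\to\infty$ gives $\{[up]\wedge\chi_a,\ [ua]\wedge\chi_a\}$. The pushes $u\to q$, $q\to a$, $p\to u$, $u\to q$ then give $\{[aq]\wedge\chi_a,\ [qa]\wedge\chi_a\}$. These are opposite simplices, again a contradiction.

\subsection*{D. The Case Where $\rho=r$ and $\G$ Is Weakly Balanced}

Here $E=C$, so $\theta$ and $\eta$ do not depend on the gains. Since $S_0$ is open, we can choose $\beta',\beta''$ that separate all pairs of repulsive links. It suffices to find a pair $\{\psi,-\psi\}$ in $\K$ with $\psi\neq0$. Indeed, Lemma \ref{irr} then gives a product $\Pi$ with $\eta(\Pi\psi)\neq0$. Its factors act on the pair as copies and pushes, and the result violates (\ref{coh}).

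If there is exactly one attractive link, it is not a bridge. A shortest cycle through it has no chord, and so misses a node. We take $H=\G$ and are in Case 1 below.

Otherwise $n-r\geq2$. Take $Z$ from Lemma \ref{cyc}. Extend its attractive links to spanning trees of the clusters, and add repulsive links to obtain a connected spanning subgraph whose only cycle is $Z$.
\begin{itemize}
\item If $Z$ has an attractive link, keep one such link and one link leaving $Z$, and contract all other attractive links. This gives Case 1 or Case 2.
\item If $Z$ has no attractive link, keep two attractive links and contract the rest. This gives Case 3.
\end{itemize}
In each case $\theta$ is the wedge of the differences along the attractive links of $H$.

In Cases 1 and 2, the cycle consists of an attractive link $\{u,v\}$ and a repulsive path $u=z_0,z_1,\dots,z_\ell=v$. A node $w$ outside the cycle is linked to some $z_j$.

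{\it Case 1: $\{z_j,w\}$ is repulsive and $\theta=[uv]$.} By symmetry, assume $j<\ell$. Walk $u$ through $z_j$ to $w$, and walk $v$ to $z_{j+1}$. This gives $[wz_{j+1}]$. The fork $w\to z_j$, $z_{j+1}\to z_j$ gives $\{[z_jz_{j+1}],[wz_j]\}$. Walk $z_j$ to $u$ and apply $A_{uv}$. The result is $\{[uv],-[uv]\}$.

{\it Case 2: $\{z_j,w\}$ is attractive and $\theta=[uv]\wedge[z_jw]$.} Here $\ell\geq3$, and by symmetry we may assume $j\leq\ell-2$. Walking $u$ to $z_{j+1}$ gives $[z_{j+1}v]\wedge[z_{j+1}w]$, and $A_{wz_j}$ turns this into $[z_{j+1}v]\wedge[z_jw]$. Walk $z_j$ to $u$, walk $z_{j+1}$ to $z_1$, push $v\to z_{\ell-1}$, and apply $A_{uv}$. We obtain $[z_1z_{\ell-1}]\wedge[uv]$.

Now use the fork $z_1\to u$, $z_{\ell-1}\to v$, and then walk $z_{\ell-1}$ to $z_1$. This gives
$$
\{[uz_1]\wedge[uv],\ [z_1v]\wedge[uv]\}.
$$
These vectors are nonzero and their sum is $[uv]\wedge[uv]=0$.

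{\it Case 3: both attractive links are bridges.} Let $F$ be the component of the repulsive graph of $H$ that contains $Z$. Write $\theta=[uv]\wedge[\tilde u\tilde v]$, where $u,\tilde u$ are the ends nearer to $Z$ and $u\in F$. We first reach $[uv]\wedge[p\tilde v]$ for some $p\in F\setminus\{u\}$.
\begin{itemize}
\item If $\tilde u\in F\setminus\{u\}$, take $p=\tilde u$.
\item If $\tilde u=u$, push $u$ to a neighbor $p\in F$ and apply $A_{vu}$.
\item If $\tilde u\notin F$, then $\tilde u$ lies in the repulsive component of $v$. Push $u$ to a neighbor $p\in F$ and walk $\tilde u$ to $v$. This gives $[pv]\wedge[v\tilde v]=[p\tilde v]\wedge[v\tilde v]$. Then apply $A_{vu}$.
\end{itemize}
Since $F$ is connected and contains a cycle, pushes can move two indices in $F$, without collision, to any ordered pair of distinct nodes of $F$. Exchange $u$ and $p$, and apply $A_{uv}$. This gives $[pv]\wedge[uv]$.

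Move on to $[av]\wedge[bv]$, where $a,c,b$ are consecutive nodes of $Z$. Use the fork $a\to c$, $b\to c$, and then walk $b$ to $a$ along $Z$, avoiding $c$. The result is $\{[cv]\wedge[av],\ [av]\wedge[cv]\}$, a pair of opposite nonzero vectors.

Every case leads to a contradiction, which proves Lemma \ref{key}. \hfill$\square$

\end{document}
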